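\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cd}{\mathsf{d}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Nearly Quadratic Lower Bounds for Neural Network Representations of Piecewise Affine Functions on Convex Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that a continuous piecewise affine (CPA) function on a partition of $\RR^d$ into $p$ convex pieces can require $\Omega(p^{2-C/d}/L)$ non-zero parameters in every ReLU network of depth $L$, where $C$ is an absolute constant.
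At logarithmic depth, $O(p^2)$ parameters always suffice.
Hence the optimal exponent, which is $1$ in the plane, tends to $2$ as the dimension grows.
For pieces that form a polyhedral complex, a superlinear bound is proved from dimension $12$ on.
\end{abstract}

\section{Introduction}
The functions computed by ReLU neural networks are exactly the continuous piecewise affine (CPA) functions \citep{Arora}.
This paper asks how many parameters a network needs for a function with $p$ pieces.
\citet{ZanottiA} proved that $O(p)$ parameters suffice in the plane, and left higher dimensions open.

A linear bound is a natural guess in every fixed dimension $d$, because $p$ affine functions have only $(d+1)p$ coefficients.
At logarithmic depth, the guess is correct for convex functions and for functions on triangulations.
The main result is that it fails in general, even if the pieces are convex polyhedra with disjoint interiors.

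\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every fixed $d$ and all $p$, some CPA function $f:\RR^d\to[0,1]$ with $p$ convex pieces has the following property.
If a ReLU network of depth $L$ with $W$ non-zero parameters represents $f$, or approximates it with uniform error below $1/2$, then
\[
WL=\Omega\bigl(p^{2-C/d}\bigr).
\]
\end{theorem}

Every function with $p$ convex pieces has a network with $W=O(p^2)$ and $L=O(\log p)$, see Lemma~\ref{lem:upper}.
Thus, at logarithmic or polylogarithmic depth, the worst-case number of parameters is $p^{2-O(1/d)}$.
A network with $O(p)$ parameters may need depth $p^{1-O(1/d)}$, compared with two hidden layers in the plane.
The weights are arbitrary real numbers throughout.

Theorem~\ref{thm:main} follows from a geometric statement: a continuous function with $p$ convex pieces can store almost $p^2$ independent bits.

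\begin{theorem}\label{thm:shatter}
There are absolute constants $C$ and $D$ such that, for all $n\ge2$ and $m\ge47$, there is a set $\Xi\subset\RR^{Dn}$ of $m^{2n}$ points for which every map $\Xi\to\{0,1\}$ extends to a CPA function $\RR^{Dn}\to[0,1]$ with $C^nm^{n+C}$ convex pieces.
\end{theorem}

The construction starts from two functions that differ in $m^{2n}$ small spots, indexed by $n$ copies of an $m\times m$ grid.
A typical piece follows a product of grid lines and touches about $m^n$ spots.
Near a spot, the domain can be covered by either of two families of pieces, one for each function.
The family that is not used retreats behind hyperplanes, so its pieces stay convex.

These pieces do not meet face to face.
A separate and shorter construction shows that linear size also fails if they are required to.

\begin{theorem}\label{thm:complex}
Fix $k\ge2$ and $d\ge 8k-4$.
There are CPA functions on polyhedral complexes with $p$ pieces in $\RR^d$ for which every representing network has $WL=\Omega(p^{4k/(3k+1)}/\log p)$.
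\end{theorem}

\subsection{Related Work}
\citet{Chen} give a bound of $O(p^2)$ neurons at logarithmic depth for functions with $p$ convex pieces. Their construction is discussed in Section~\ref{sec:chen}.
The linear bound of \citet{ZanottiA} holds even for connected non-convex pieces, and rests on Euler's formula.
That paper points out that the number of faces is superlinear in higher dimensions.
This limits its method, but it is not a lower bound for networks: the examples given there are maxima of $p$ affine functions, which need only $O(p)$ parameters at depth $O(\log p)$.
Networks of size linear in the number of simplices of a triangulation are constructed by \citet{Longo}; see also \citet{Calegari}.
Representations in terms of the affine components, and the number of pieces that these can form, are studied by \citet{Koutschan} and \citet{ZanottiB}.

\citet{Brunck} recently proved that two hidden layers suffice for all CPA functions if the width is unrestricted.
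\citet{Safran} gives superlinear width bounds for the maximum of $p$ numbers at small depth.
There, the dimension equals $p$, and linear size is restored at logarithmic depth.
I am not aware of a published superlinear lower bound in fixed dimension.

Three ingredients of the proof are known.
The passage from interpolation to network size uses the VC-dimension bound of \citet{Bartlett}, as is common in approximation theory \citep{Yarotsky}.
Polynomials are turned into affine functions by the Veronese map \citep{Matousek}.
The box partition in Lemma~\ref{lem:boxes} is a reformulation of the cyclic pseudo unique sink orientation of \citet[Lemmas 4 and 7]{Bosshard}.
In addition, the local switch behind both constructions is related to the non-uniqueness of roofs over a polygon \citep{Aichholzer}.

\section{Definitions}
Write $[n]:=\{1,\dots,n\}$.
The symbol $C$ denotes absolute constants, which may differ between occurrences.
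Constants hidden by $O$ and $\Omega$ may depend on the dimension whenever it is fixed.

\subsection{Functions with Convex Pieces}
A continuous function $f:\RR^d\to\RR$ is \emph{CPA with $p$ convex pieces} if $\RR^d$ is covered by at most $p$ full-dimensional closed convex polyhedra with pairwise disjoint interiors, on each of which $f$ is affine.
The affine function $f_P$ of a piece $P$ is an \emph{affine component} of $f$.
Different pieces may have the same component.
The pieces form a \emph{polyhedral complex} if any two of them intersect in a common, possibly empty, face.

A \emph{cell} is a set defined by finitely many affine inequalities, each of which may be strict.
A function on a cell is called \emph{convex} (\emph{concave}) if it is the maximum (minimum) of finitely many affine functions.

To bound the number of pieces of a continuous function $f$, it suffices to find $p$ cells, each with an affine function, with the following property.
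Outside finitely many hyperplanes, every point lies in exactly one cell, and there $f$ agrees with the function of that cell.
The closures of the full-dimensional cells are then convex pieces for $f$.

\subsection{Neural Networks}
A \emph{network} of \emph{depth} $L$ is a composition of $L$ affine maps, with $\relu(x)=\max(0,x)$ applied coordinatewise between consecutive ones.
Its \emph{parameters} are the entries of the matrices and bias vectors, and $W$ denotes the number of non-zero parameters.

\section{A Grid of Convex Tubes}\label{sec:block}
Fix $n\ge2$ and $m\ge47$.
The elements of $\Gamma:=[m]^2$ are called \emph{sites}.
This section replaces the lines of $\Gamma$ in $24$ directions by convex \emph{tubes} in a space of constant dimension.
The directions are divided into eight \emph{letters} with three \emph{types} each.
At a site, the three tubes of one letter will meet in a \emph{port}, and tubes of different letters will meet in a smaller \emph{hub}.
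There are $m^2$ hubs but only $O(m)$ tubes.

\subsection{Polynomials}
For a letter $\kappa\in[8]$, define linear forms of types $0,1,2$ on $\RR^2$ by
\[
\alpha_{\kappa,0}(z):=2\kappa z_1+z_2,\qquad
\alpha_{\kappa,1}(z):=(2\kappa+1)z_1+z_2,\qquad
\alpha_{\kappa,2}:=\alpha_{\kappa,0}+\alpha_{\kappa,1}.
\]
No two of these $24$ forms are proportional.
A \emph{line} of direction $(\kappa,i)$ is a non-empty fibre of $\alpha_{\kappa,i}$ in $\Gamma$.
Lines of different directions are regarded as different.
Each direction has at most $35m$ lines, and two lines share at most one site.

All polynomials below are homogeneous of degree $46$.
Put $u_{\kappa,i}:=\alpha_{\kappa,i}^{46}$.
On $\ker\alpha_{\kappa,i}$, the two polynomials $u_{\kappa,j}$ with $j\ne i$ coincide.
Let $y_{\kappa,i}$ be the product of the squares of the $23$ forms other than $\alpha_{\kappa,i}$, scaled by the positive factor that makes it equal to these two polynomials on $\ker\alpha_{\kappa,i}$.
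Define
\[
y_\kappa:=\sum_i y_{\kappa,i},\quad
q_i:=\sum_\kappa y_{\kappa,i},\quad
r:=\sum_\kappa y_\kappa=\sum_i q_i,\quad
e_{\kappa,i}:=u_{\kappa,i}-r+q_i .
\]
The polynomial $r$ is positive away from the origin.
On $\ker\alpha_{\kappa,i}$, the only summand of $r$ that does not vanish is $y_{\kappa,i}$.
Hence $e_{\kappa,0},e_{\kappa,1},e_{\kappa,2}$ vanish on all three kernels of the letter $\kappa$, while $r-y_\kappa>0$ outside these kernels.
Put $\varepsilon:=1/(4n)$.
Since $\Gamma-\Gamma$ is finite, there is $Q\ge n$ with
\begin{equation}\label{eq:Q}
|e_{\kappa,i}|\le\varepsilon Q\,(r-y_\kappa)\quad\text{on }\Gamma-\Gamma,\text{ for all }\kappa,i.
\end{equation}
Put $\theta:=2100Q$ and $\delta:=1/(700Q)$, and define
\[
\sigma_\kappa:=y_\kappa-\delta r,\qquad
s_{\kappa,i}:=q_i-\frac r4+\frac{e_{\kappa,i}}{\varepsilon}.
\]
On $\ker\alpha_{\kappa,i}\setminus\{0\}$, these polynomials have the signs
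\begin{equation}\label{eq:signs}
\sigma_\kappa>0,\qquad s_{\kappa,i}>0,\qquad
\sigma_\lambda<0\ \ (\lambda\ne\kappa),\qquad s_{\kappa,j}<0\ \ (j\ne i).
\end{equation}
The term $e_{\kappa,i}/\varepsilon$ is included so that
\begin{equation}\label{eq:w}
w_i:=u_{\kappa,i}-\varepsilon s_{\kappa,i}=r-q_i-\varepsilon\Bigl(q_i-\frac r4\Bigr)
\end{equation}
does not depend on $\kappa$.

\subsection{Hubs, Ports and Tubes}
Let $\nu:\RR^2\to\RR^D$, with $D=1127$, list the monomials of degrees $1$ to $46$.
As $m\ge47$, the polytope $\Delta:=\conv\nu(\Gamma)$ is full-dimensional.
For a site $\gamma$ and any of the above polynomials $g$, let $g^\gamma$ be the affine function on $\RR^D$ with
\[
g^\gamma(\nu(z))=\Lambda\, g(z-\gamma)\qquad(z\in\RR^2).
\]
The scale $\Lambda>0$ is fixed below.
Linear inequalities between the polynomials that hold on $\Gamma-\Gamma$ carry over to these functions on $\Delta$.
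In particular, let $x\in\Delta$ satisfy $\sigma^\gamma_\lambda(x)\le3$ for all $\lambda\ne\kappa$.
Then $r^\gamma-y^\gamma_\kappa\le21+7\delta r^\gamma$ at $x$, and \eqref{eq:Q} gives
\begin{equation}\label{eq:error}
|e^\gamma_{\kappa,i}(x)|\le\varepsilon\,\frac{\theta+r^\gamma(x)}{100}.
\end{equation}
For a line $\ell$ of direction $(\kappa,i)$, the function $u_\ell:=u^\gamma_{\kappa,i}$ is the same for all $\gamma\in\ell$.
It vanishes on $\nu(\ell)$ and is at least $\Lambda$ on $\nu(\Gamma\setminus\ell)$.

As $\Lambda\to\infty$, the set $N_\gamma:=\{x\in\Delta: r^\gamma(x)\le14\theta\}$ shrinks to the point $\nu(\gamma)$.
Fix $\Lambda$ so large that the sets $N_\gamma$ are disjoint and the following holds, which is possible by \eqref{eq:signs}.
If $\ell$ has direction $(\kappa,i)$ and $\gamma\in\ell$, then on $N_\gamma$ we have $u_\ell\le\Lambda/3-1$ and
\begin{equation}\label{eq:far}
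\sigma^{\gamma'}_\kappa,\ s^{\gamma'}_{\kappa,i}>14\theta,\qquad
\sigma^{\gamma'}_\lambda,\ s^{\gamma'}_{\kappa,j}<-14\theta
\qquad(\gamma'\in\ell\setminus\{\gamma\},\ \lambda\ne\kappa,\ j\ne i).
\end{equation}

For each site, choose a point $\xi_\gamma$ in the interior of $\Delta$ with $r^\gamma(\xi_\gamma)\le1$.
Describe $\Delta$ by facet inequalities $h_F\ge0$, scaled so that $h_F(\xi_\gamma)\ge1$ for all $F$ and $\gamma$.
An additional coordinate $\tau$, the \emph{level}, will stand for the value of the function.
Inside the polytope
\[
\{(x,\tau)\in\RR^D\times[0,1]:\ h_F(x)\ge\tau\text{ for all }F\},
\]
define the following subsets.
\begin{itemize}
\item The \emph{hub} $A_\gamma$ is given by $\sigma^\gamma_\lambda\le3-\tau$ for all $\lambda$.
\item The \emph{port} $P_{\kappa,\gamma}$ is given by $\sigma^\gamma_\lambda\le3-\tau$ for $\lambda\ne\kappa$, and $s^\gamma_{\kappa,j}\le\theta-\tau$ for all $j$.
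\item The \emph{tube} $Y_\ell$ of a line of direction $(\kappa,i)$ is given by $u_\ell\le\Lambda/3-\tau$ and
\[
\sigma^\gamma_\lambda\le3-\tau,\qquad s^\gamma_{\kappa,j}\le\theta-\tau\qquad(\gamma\in\ell,\ \lambda\ne\kappa,\ j\ne i).
\]
\item The \emph{arm} of this line is $Y_\ell\setminus\bigcup_{\gamma\in\ell}P_{\kappa,\gamma}$.
It is a cell, namely the part of $Y_\ell$ where $s^\gamma_{\kappa,i}>\theta-\tau$ for all $\gamma\in\ell$.
\end{itemize}
Let $Y_\kappa$ be the union of the tubes of letter $\kappa$, and let $Y$ be the union of all tubes.

\begin{lemma}\label{lem:tubes}
\begin{enumerate}
\item[(a)] We have $r^\gamma\le25$ on $A_\gamma$ and $r^\gamma\le14\theta$ on $P_{\kappa,\gamma}$.
If $\ell\ni\gamma$ has letter $\kappa$, then $A_\gamma\subseteq P_{\kappa,\gamma}\subseteq Y_\ell$.
\item[(b)] Lines without a common site have disjoint tubes.
If two different lines share $\gamma$, their tubes intersect in $P_{\kappa,\gamma}$ if both have letter $\kappa$, and in $A_\gamma$ if their letters differ.
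\item[(c)] The tubes of direction $(\kappa,i)$ and the arms of the other two directions of $\kappa$ form a partition $\cY_{\kappa,i}$ of $Y_\kappa$ into at most $105m$ cells.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Summing the hub inequalities gives $(1-8\delta)r^\gamma\le24$, so $r^\gamma\le25$.
By \eqref{eq:error}, the hub then satisfies $s^\gamma_{\kappa,j}\le25+(\theta+25)/100\le\theta-1$, so it lies in the port.
On the port, \eqref{eq:error} gives
\[
3\theta\ge\sum_js^\gamma_{\kappa,j}\ge\frac{r^\gamma}4-\frac{3(\theta+r^\gamma)}{100},
\]
so $r^\gamma\le14\theta$.
The remaining tube inequalities therefore hold by the choice of $\Lambda$.

(b) Let $(x,\tau)\in Y_\ell$.
Since $u_\ell(x)\le\Lambda/3$, any expression of $x$ as a convex combination of $\nu(\Gamma)$ puts weight at least $2/3$ on $\nu(\ell)$.
This proves the first claim.
If two lines share $\gamma$, their tube inequalities at $\gamma$ together define the port or the hub, respectively.
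The reverse inclusion is (a).

(c) The tubes of direction $(\kappa,i)$ are disjoint and contain all ports of letter $\kappa$.
By (a) and (b), an arm meets no tube other than its own.
\end{proof}

\subsection{Letters and Colours}
Let $Y^0:=\{x:(x,0)\in Y\}$, which is the projection of $Y$ to $\RR^D$.
For $(x,0)\in Y_\ell$, put
\[
\hat\sigma_\kappa(x):=
\begin{cases}
\min_{\gamma\in\ell}\sigma^\gamma_\kappa(x)&\text{if $\ell$ has letter $\kappa$},\\
\max_{\gamma\in\ell}\sigma^\gamma_\kappa(x)&\text{otherwise}.
\end{cases}
\]
On a port of a site $\gamma\in\ell$ we have $|\sigma^\gamma_\kappa|\le r^\gamma\le14\theta$, so \eqref{eq:far} shows that this value is $\sigma^\gamma_\kappa(x)$.
Tubes meet only in ports, so $\hat\sigma_\kappa$ is well defined and continuous on $Y^0$.

Group the letters into four \emph{colours} $\ca=\{1,2\}$, $\cb=\{3,4\}$, $\cc=\{5,6\}$, $\cd=\{7,8\}$.
A point $(x,\tau)\in Y$ \emph{carries} the letter $\kappa$, and its colour, if
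\[
\hat\sigma_\kappa(x)>2-\tau\quad\text{for }\kappa\in\ca\cup\cc,
\qquad
\hat\sigma_\kappa(x)>1+\tau\quad\text{for }\kappa\in\cb\cup\cd.
\]
Outside the hubs, $Y_\kappa$ satisfies $\hat\sigma_\kappa>3-\tau$, so all these points carry $\kappa$.
In particular, a point without letters lies in a hub.
Let $T_\kappa\subseteq Y$ consist of the points that carry no letter other than $\kappa$, and let $O_\kappa\subseteq T_\kappa$ consist of those that do carry $\kappa$.

Let $\cH$ be the set of all functions
\[
h_F,\quad \Lambda/3-u_\ell,\quad 3-\sigma^\gamma_\kappa,\quad \theta-s^\gamma_{\kappa,i},\quad 2-\sigma^\gamma_\kappa,\quad \sigma^\gamma_\kappa-1 .
\]
They are affine and non-constant.
By \emph{the arrangement}, we mean the arrangement of their graphs together with the hyperplanes $\tau=0$ and $\tau=1$.
As $D$ is constant, we have $|\cH|\le m^C$, and the arrangement has at most $m^C$ relatively open faces.
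The face containing a point determines the tubes and hubs it lies in, and the letters it carries.

\begin{lemma}\label{lem:letters}
\begin{enumerate}
\item[(a)] The sets $T_\kappa$ and $O_\kappa$ lie in $Y_\kappa$, and meet each member of $\cY_{\kappa,i}$ in a cell.
\item[(b)] Let $\emptyset\ne S\subseteq[8]$.
The set of points of $Y$ whose letters all lie in $S$ has a partition into $Cm$ cells.
So does its subset of points with at most one letter.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The hubs lie in $Y_\kappa$, and all points of $Y\setminus Y_\kappa$ carry another letter.
On a tube of letter $\kappa$, the function $\hat\sigma_\kappa$ is concave and the other $\hat\sigma_\lambda$ are convex.

(b) Fix $\kappa\in S$.
The set lies in the disjoint union of $Y_\kappa$ and the sets $Y_\lambda\cap\{\hat\sigma_\lambda>3-\tau\}$ for $\lambda\in S\setminus\{\kappa\}$.
Partition these by $\cY_{\kappa,0}$ and $\cY_{\lambda,0}$.
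As in (a), each part is a cell, and remains one when the letters outside $S$ are excluded.
The subset is the disjoint union of $T_\kappa$ and the sets $O_\lambda$ for $\lambda\in S\setminus\{\kappa\}$.
\end{proof}

\section{Interpolation with Few Convex Pieces}\label{sec:interpolation}
The construction is now repeated in several \emph{blocks} of coordinates with a common level.
For $1\le k\le n$, let
\[
Y^{(k)}:=\{(x_1,\dots,x_k,\tau):(x_t,\tau)\in Y\text{ for all }t\in[k]\}.
\]
Products of subsets of $Y$ are always taken in this sense, so a product of cells is a cell.
The letters and colours of a point of $Y^{(k)}$ are those carried by at least one block.
For a family $\cG$ of non-empty sets of colours, let $Z(\cG)$ be the set of points whose set of colours belongs to $\cG$.
The points without colours fall into disjoint sets $B_\gamma$, $\gamma\in\Gamma^k$, where block $t$ lies in the hub $A_{\gamma_t}$.

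The next lemma is the core of the proof.
It allows an arbitrary selection of the $m^{2k}$ sets $B_\gamma$ at the cost of about $m^k$ cells.
Its proof is given in Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
Let $\cG$ be a family of non-empty sets of colours, and let $E\subseteq\Gamma^k$.
If $E=\emptyset$, or if $\cG$ contains a singleton, then $Z(\cG)\cup\bigcup_{\gamma\in E}B_\gamma$ has a partition into $C^km^{k+C}$ cells.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:shatter}]
\emph{The functions.}
Apart from $0\le\tau\le1$, every tube is defined by inequalities $\tau\le h(x)$ with $h\in\cH$.
Hence $Y=\{(x,\tau):0\le\tau\le\min(1,\chi(x))\}$, where $\chi$ is a maximum of minima of functions in $\cH$.
For $x=(x_1,\dots,x_n)\in(Y^0)^n$ and a colour $g$, let $M_g(x)$ be the maximum of $\hat\sigma_\kappa(x_t)$ over $\kappa\in g$ and $t\in[n]$.
Define
\begin{align*}
\Phi_0&:=\max\bigl(\min(2-M_\ca,\,M_\cb-1),\ \min(2-M_\cc,\,M_\cd-1)\bigr),\\
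\Phi_1&:=\max\bigl(\Phi_0,\ \min(2-M_\ca,\,2-M_\cc)\bigr),\\
f_s(x)&:=\max\bigl(0,\ \min(1,\Phi_s(x),\chi(x_1),\dots,\chi(x_n))\bigr)\qquad(s=0,1).
\end{align*}
Since $\chi$ vanishes on the boundary of $Y^0$, both $f_s$ extend continuously by zero to $\RR^{Dn}$.
Clearly $f_0\le f_1$.

If $f_0(x)<\tau<f_1(x)$, then $M_\ca,M_\cc<2-\tau$, and hence $M_\cb,M_\cd<1+\tau$.
So $(x,\tau)$ is a point of $Y^{(n)}$ without colours.
Therefore $f_0=f_1$ outside the disjoint compact sets
\[
U_\gamma:=\{x:(x_t,0)\in A_{\gamma_t}\text{ for all }t\},\qquad\gamma\in\Gamma^n.
\]
For $E\subseteq\Gamma^n$, let $f_E$ equal $f_1$ on $\bigcup_{\gamma\in E}U_\gamma$ and $f_0$ elsewhere.
Near every point, $f_E$ coincides with $f_0$ or with $f_1$, so it is continuous.

Let $\Xi$ consist of the points $(\xi_{\gamma_1},\dots,\xi_{\gamma_n})\in U_\gamma$.
At such a point, all $M_g$ are at most $1$, and $\chi\ge1$ in every block because $(\xi_{\gamma_t},1)\in A_{\gamma_t}$.
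Thus $f_0=0$ and $f_1=1$ on $\Xi$, and the functions $f_E$ realise all maps $\Xi\to\{0,1\}$.

\emph{The subgraph.}
For a set $S$ of colours, put $\varphi(S):=1$ if $S$ contains $\cb$ but not $\ca$, or contains $\cd$ but not $\cc$. Otherwise put $\varphi(S):=0$.
Call $(x,\tau)$ \emph{low} if it lies in
\[
Z(\varphi^{-1}(1))\cup\bigcup_{\gamma\in E}B_\gamma\subseteq Y^{(n)}.
\]
If $\tau\in(0,1)$ differs from all $h(x_t)$, the definitions show that $f_E(x)>\tau$ if and only if $(x,\tau)$ is low.
Here we use that every non-empty $S\subseteq\{\cb,\cd\}$ has $\varphi(S)=1$.

By discarding finitely many hyperplanes, we may assume that the numbers $h(x_t)$, for $(h,t)\in\cH\times[n]$, are distinct and different from $0$ and $1$.
Lowness can change with $\tau$ only at these numbers.

\emph{The values $0$ and $1$.}
We have $f_E(x)=1$ if and only if $(x,1)$ is low.
Since $\varphi(\{\cb\})=1$, Lemma~\ref{lem:key} partitions this set.
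Likewise, $f_E(x)=0$ if and only if $(x,0)$ is not low.
Inside $(Y^0)^n$, Lemma~\ref{lem:key} applies again, because $\varphi(\{\ca\})=0$.
Outside, split according to the first block $t$ with $x_t\notin Y^0$.
Partition the earlier blocks by Lemma~\ref{lem:letters}(b) and block $t$ by the arrangement, and leave the later blocks unrestricted.
This uses $C^nm^{n+C}$ cells.

\emph{Intermediate values.}
If $0<f_E(x)<1$, then $f_E(x)=h(x_t)$ for a unique pair $(h,t)$, and $(x_t,h(x_t))$ lies in a $D$-dimensional face $K$ of the arrangement.
There are at most $nm^C$ choices of $t$ and $K$, and $K$ determines $h$.
Fix such a choice, and let $K^-$ and $K^+$ be the full-dimensional faces directly below and above $K$.

Lowness depends on block $t$ only through its face.
Let $R\subseteq Y^{(n-1)}$ be the set of points of the other blocks that are low in combination with $K^-$, but not with $K^+$.
The points $x$ that belong to our choice are exactly those with
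\[
(x_t,h(x_t))\in K\qquad\text{and}\qquad\bigl((x_{t'})_{t'\ne t},\,h(x_t)\bigr)\in R.
\]
So a partition of $R$ into cells yields equally many cells on which $f_E(x)=h(x_t)$.

The set $R$ has the form $Z(\cG)\cup\bigcup_{\gamma\in E'}B_\gamma$.
By Lemma~\ref{lem:key}, it remains to find a singleton in $\cG$ when $E'\ne\emptyset$.
In that case $K^-\subseteq Y$. Let $S^-$ be its set of colours.

\textbf{Case 1:} $K^+\not\subseteq Y$.
If $S^-=\emptyset$, then $\{\cb\}\in\cG$.
Otherwise $E'\ne\emptyset$ forces $\varphi(S^-)=1$, and $\{g\}\in\cG$ for any $g\in S^-$.

\textbf{Case 2:} $K^+\subseteq Y$, with set of colours $S^+$.
If $S^-=S^+$, then $R$ is empty. For $S^\pm=\emptyset$, this holds because the hubs are closed and disjoint, so that $K^-$ and $K^+$ lie in the same hub.
Thus $S^-\ne S^+$.

By \eqref{eq:signs}, $\sigma_\kappa\ne\pm\sigma_\lambda$ for $\kappa\ne\lambda$.
Comparing terms of top degree in $h\circ\nu$ therefore shows that $h$ has the form $2-\sigma^\gamma_\kappa$ or $\sigma^\gamma_\kappa-1$ for at most one letter $\kappa$.
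Hence $S^+$ arises from $S^-$ by a single change: adding $\ca$ or $\cc$, or removing $\cb$ or $\cd$.
If the two sets share a colour $g$, then $\varphi(S^-)=1$ and $\varphi(S^+)=0$, so $\{g\}\in\cG$.
In the four remaining cases, the following colour $g$ satisfies $\varphi(S^-\cup\{g\})=1$ and $\varphi(S^+\cup\{g\})=0$:
\[
\begin{array}{c|cccc}
(S^-,S^+)&(\emptyset,\{\ca\})&(\{\cb\},\emptyset)&(\emptyset,\{\cc\})&(\{\cd\},\emptyset)\\\hline
g&\cb&\cc&\cd&\ca
\end{array}
\]
Summing over all choices of $t$ and $K$ gives $C^nm^{n+C}$ pieces.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}
The proof first treats a single colour, with none of the sets $B_\gamma$ and then with an arbitrary selection of them.
The general case is reduced to these two.
For notation, take the colour with letters $1$ and $2$; the argument is the same for the others.
Let $Z\subseteq Y^{(k)}$ be the product of $k$ copies of $T_1\cup T_2$, and put
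\[
Z_E:=Z\setminus\bigcup_{\gamma\notin E}B_\gamma .
\]
A \emph{box} is a product whose factors are among $T_1,T_2,O_1,O_2$.
As $T_1\cup T_2$ is the disjoint union of $T_1$ and $O_2$, the set $Z$ is a disjoint union of $2^k$ boxes.

\subsubsection{One colour, no sites}
The following lemma is the reason for having two letters in each colour.

\begin{lemma}\label{lem:boxes}
The set $Z_\emptyset$ is a disjoint union of $2^k$ boxes. Hence it has a partition into $(Cm)^k$ cells.
\end{lemma}

\begin{proof}
Encode a point of $Z$ by the word $z\in\{0,1,2\}^k$ of its letters, where $0$ means no letter.
For $v\in\{1,2\}^k$, put $v_0:=3-v_k$.
Let $H_v$ be the box whose $t$-th factor is $T_{v_t}$ if $v_t=v_{t-1}$, and $O_{v_t}$ otherwise.
The point lies in $H_v$ if and only if, for all $t\in[k]$,
\[
v_t=z_t\ \text{ if }z_t\ne0,\qquad v_t=v_{t-1}\ \text{ if }z_t=0 .
\]
For $z\ne0$, these equations have exactly one solution, found by starting at a non-zero entry and going once around the cycle.
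For $z=0$, they imply $v_k=3-v_k$ and have no solution.
The second claim follows from Lemma~\ref{lem:letters}(a).
\end{proof}

\subsubsection{One colour, arbitrary sites}
Near $B_\gamma$, we want to use the boxes of $Z$ if $\gamma\in E$, and those of $Z_\emptyset$ otherwise.
The former will extend along tubes of type $1$ and the latter along tubes of type $0$.
Type $2$ serves for what is left.

Two auxiliary functions delimit the region in which the choice is made.
For $i\in\{0,1\}$, put $\bar w^\gamma_i(x,\tau):=w^\gamma_i(x)+\varepsilon(\theta-\tau)$.
By \eqref{eq:w}, for every letter $\kappa$,
\begin{equation}\label{eq:fold}
\bar w^\gamma_i=u^\gamma_{\kappa,i}+\varepsilon\,(\theta-\tau-s^\gamma_{\kappa,i}).
\end{equation}
Define $\omega_i:Y\to\RR$ by
\[
\omega_i:=
\begin{cases}
\min(\theta/2,\ \bar w^\gamma_i)&\text{on the ports of }\gamma,\\
\min(\theta/2,\ u_\ell)&\text{on the arm of a line $\ell$ of type $i$},\\
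\theta/2&\text{on all other arms}.
\end{cases}
\]

\begin{lemma}\label{lem:omega}
\begin{enumerate}
\item[(a)] We have $\omega_i\ge0$ on $Y$, and $\omega_i<\theta/(2n)$ on the hubs.
\item[(b)] On a tube of type $i$, $\omega_i$ is the minimum of $\theta/2$ and a convex function.
\item[(c)] On every other tube, and on every arm, $\omega_i$ is concave.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On a port, \eqref{eq:fold} gives $\bar w^\gamma_i\ge u^\gamma_{\kappa,i}\ge0$.
On a hub, \eqref{eq:w} gives $w^\gamma_i\le2r^\gamma\le50$.
So there $\bar w^\gamma_i\le50+\theta/(4n)<\theta/(2n)$, because $\theta\ge2100n$.

(b) Let $\ell$ have direction $(\kappa,i)$, and let $\gamma\in\ell$.
By \eqref{eq:fold}, a point of $Y_\ell$ satisfies $\bar w^\gamma_i\ge u_\ell$ exactly if it lies in $P_{\kappa,\gamma}$.
These ports are disjoint, so the required convex function is $\max(u_\ell,\max_{\gamma\in\ell}\bar w^\gamma_i)$.

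(c) The claim is clear for arms.
Let $\ell$ have direction $(\kappa,j)$ with $j\ne i$, let $\gamma\in\ell$, and consider a point of $Y_\ell\setminus P_{\kappa,\gamma}$.
It satisfies $s^\gamma_{\kappa,i}\le\theta-\tau$ and $s^\gamma_{\kappa,j}>\theta-1$.
By \eqref{eq:fold} and \eqref{eq:error},
\[
\bar w^\gamma_i\ \ge\ u^\gamma_{\kappa,i}\ \ge\ q^\gamma_j-\frac{\theta+r^\gamma}{100}
\ \ge\ s^\gamma_{\kappa,j}+\frac{r^\gamma}4-\frac{\theta+r^\gamma}{50}\ \ge\ \frac\theta2 .
\]
Hence $\omega_i=\min(\theta/2,\min_{\gamma\in\ell}\bar w^\gamma_i)$ on all of $Y_\ell$.
\end{proof}

\begin{lemma}\label{lem:mix}
For every $E\subseteq\Gamma^k$, the set $Z_E$ has a partition into $(Cm)^k$ cells.
\end{lemma}

\begin{proof}
Put $V_i:=\sum_{t\in[k]}\omega_i(x_t,\tau)$ and $X:=Z\cap\{V_0<\theta/2,\ V_1<\theta/2\}$.
On every arm, at least one of $\omega_0,\omega_1$ equals $\theta/2$.
So all blocks of a point of $X$ lie in ports, and $X$ splits into sets $X_\gamma$, $\gamma\in\Gamma^k$, according to their sites.
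These sets lie in disjoint compact sets, so every convex subset of $X$ lies in one of them.
Lemma~\ref{lem:omega}(a) gives $B_\gamma\subseteq X_\gamma$.
Therefore $Z_E$ is the disjoint union of
\begin{align*}
R_0&:=\bigl(Z_\emptyset\cap\{V_0<\theta/2\}\bigr)\setminus\bigcup_{\gamma\in E}X_\gamma,\\
R_1&:=\bigl(Z\cap\{V_1<\theta/2\}\bigr)\setminus\bigcup_{\gamma\notin E}X_\gamma,\\
R_2&:=Z\cap\{V_0\ge\theta/2,\ V_1\ge\theta/2\}.
\end{align*}
To partition $R_i$, start from the $2^k$ boxes of $Z_\emptyset$ if $i=0$, and from those of $Z$ otherwise.
Refine each factor $T_\kappa$ or $O_\kappa$ by $\cY_{\kappa,i}$.
By Lemma~\ref{lem:letters}(a), this gives at most $(210m)^k$ cells $G$.
It suffices to show that each $G\cap R_i$ is a cell.

For $i=2$, every factor of $G$ lies in an arm or in a tube of type $2$.
By Lemma~\ref{lem:omega}(c), both $V_0$ and $V_1$ are concave on $G$, and the claim follows.

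Let $i\in\{0,1\}$.
If a factor of $G$ comes from an arm in $\cY_{\kappa,i}$, then $V_i\ge\theta/2$ on $G$, and $G\cap R_i$ is empty.
Otherwise all factors lie in tubes of type $i$.
As the summands of $V_i$ are non-negative, $V_i<\theta/2$ holds if and only if the sum of the convex functions from Lemma~\ref{lem:omega}(b) is less than $\theta/2$.
Thus $G':=G\cap\{V_i<\theta/2\}$ is a cell.

By Lemma~\ref{lem:omega}(c), $V_{1-i}$ is the minimum of finitely many affine functions $v$ on $G'$.
So $G'\cap X$ is the union of the convex sets $G'\cap\{v<\theta/2\}$, each of which lies in a single $X_\gamma$.
Removing any collection of the sets $X_\gamma$ from $G'$ therefore amounts to adding some of the inequalities $v\ge\theta/2$.
The result is a cell.
\end{proof}

\subsubsection{General case}
\begin{proof}[Proof of Lemma~\ref{lem:key}]
First consider the points of $Z(\cG)$ at which every block carries at most one letter.
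Fix their set of colours $S\in\cG$ and a colour $g\in S$.
Fix also which blocks carry which letters outside $g$, in one of at most $7^k$ ways.
Each of these blocks ranges over a set $O_\lambda$.
The remaining blocks range over a set of the form $Z_\emptyset$ for the colour $g$.
Lemmas~\ref{lem:letters}(a) and~\ref{lem:boxes} give $(Cm)^k$ cells in total.
If $E\ne\emptyset$, choose a singleton $\{g\}\in\cG$.
Its part is $Z_\emptyset$, and we replace it by $Z_E$ using Lemma~\ref{lem:mix}.

Now consider a point of $Z(\cG)$ at which some block carries at least two letters.
Record the first such block $t_0$ and its set of letters $S_0$.
For every other letter $\lambda$ of the point, record the first block $t_\lambda$ carrying it, and the set of letters of that block.
There are at most $C^k$ records. Each names at most seven blocks and determines the colours of the point.

The points with a given record form a product.
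The factor of a named block is a union of at most $m^C$ faces of the arrangement.
Any other block $t$ is only required to have its letters in the non-empty set $S_0\cup\{\lambda:t_\lambda<t\}$, and to carry at most one letter if $t<t_0$.
By Lemma~\ref{lem:letters}(b), its factor has a partition into $Cm$ cells.
This gives $C^km^{k+C}$ cells in total.
\end{proof}

\section{Interpolation on Polyhedral Complexes}
This section is independent of the previous two and has its own notation.

\begin{lemma}\label{lem:complex}
For $k,m\ge2$, there is a set of $m^{4k}$ points in $\RR^{8k-4}$ on which every map to $\{-1,1\}$ extends to a CPA function on a polyhedral complex with $O(m^{3k+1})$ pieces.
\end{lemma}

\begin{proof}
\emph{Two fans.}
With indices modulo $4$, put
\[
a_1=(1,1,1),\quad a_2=(1,-1,1),\quad a_3=(-1,-1,1),\quad a_4=(-1,1,1),
\]
and $b_j:=a_{j-1}+a_j-3a_{j+2}$.
Thus $b_1=(3,5,-1)$, and the other $b_j$ arise by quarter turns.
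The eight points span a square antiprism around the origin, with side facets $a_{j-1}a_jb_j$ and $a_jb_jb_{j+1}$.
Cut the bottom square along $b_1b_3$, and take the cones over the ten triangles.

Put $K_j:=\cone(a_{j-1},a_j,b_j)$ and $K_j^+:=K_j\cup\cone(a_{j-1},a_j,a_{j+2})$.
By the definition of $b_j$, the cone $K_j^+$ is convex.
For $s\in\{0,1\}$, replace $K_j$ by $K_j^+$ for the two indices $j\equiv s\pmod 2$.
This fills the cone over the top square and gives a complete fan $\Sigma_s$.
Each of its ten maximal cones contains some $b_j$.

The values $g(a_j)=(-1)^j$ and $g(b_j)=-3(-1)^j$ respect the relations defining the $b_j$.
So they extend to a continuous function $g_s$ that is linear on the cones of $\Sigma_s$.
The two functions agree outside the top cone, and $g_s(0,0,1)=(-1)^s$.

\emph{A function with many zeros.}
The convex functions
\[
\psi(x):=\max_{i\in[m]}(2ix-i^2),\qquad
\tilde\psi(x):=\max_{0\le i\le m}\bigl((2i+1)x-i(i+1)\bigr)
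\]
satisfy $\tilde\psi(x)-\psi(x)=\dist(x,[m])$.
On the space $\RR^{2k-1}$ of pairs $(x,y)\in\RR^k\times\RR^k$ with $y_1=0$, put
\[
\eta:=\max_{t}\bigl(\tilde\psi(x_t)-y_t\bigr),\qquad
\zeta:=8\Bigl(k\eta+\sum_t\bigl(y_t-\psi(x_t)\bigr)\Bigr)\ge8\sum_t\dist(x_t,[m]).
\]
For each $x\in[m]^k$, the choice $y_t=\tilde\psi(x_t)-\tilde\psi(x_1)$ gives $\zeta=0$.
The linear regions of $\eta$ form a \emph{coarse} complex with at most $k(m+1)$ regions, on each of which $\zeta$ is concave.
Those of $\eta+\sum_t\psi(x_t)$ form a \emph{fine} complex with at most $2km^k$ regions, on each of which $\zeta$ is affine.

\emph{Two complexes.}
For $z=(z_1,\dots,z_4)\in(\RR^{2k-1})^4$, define
\[
T(z):=(0,0,1)+\sum_j\zeta(z_j)b_j,\qquad
f_s(z):=g_s(T(z))-\sum_j\zeta(z_j)g(b_j).
\]
Let $K$ be a maximal cone of $\Sigma_s$.
Choose a coarse region $G_j$ if $b_j\in K$, and a fine region $G_j$ otherwise.
Put $P:=\{z\in\prod_jG_j:T(z)\in K\}$.
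For every facet inequality $\lambda\ge0$ of $K$, the function $\lambda\circ T$ is concave on $\prod_jG_j$.
So $P$ is a polyhedron.
Moreover, $f_s$ is affine on $P$, since the terms $\zeta(z_j)$ with $b_j\in K$ cancel.
These polyhedra cover the space.
As at least one $G_j$ is coarse, there are $O(m^{3k+1})$ of them.

To see that they meet face to face, give every $z$ a label.
It consists of the smallest cone $F\in\Sigma_s$ containing $T(z)$ and, for each $j$, the smallest face containing $z_j$.
This face is taken in the coarse complex if $b_j\in F$, and in the fine complex otherwise.
The label determines whether $z\in P$.

Describe $P$ by the inequalities of the $G_j$, and by the non-negativity of the affine functions whose minima are the $\lambda\circ T$.
The tight inequalities at $z\in P$ record exactly three things: the face of each $G_j$ containing $z_j$; the forms $\lambda$ that vanish at $T(z)$, and hence $F$; and the active affine pieces of $\zeta(z_j)$ for those $b_j\in K$ on which one of these forms is positive, that is, for $b_j\in K\setminus F$.
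This is the same information as the label.
So the relative interiors of the faces of $P$ are label classes, and any two of the polyhedra intersect in a common face.

\emph{Independent choices.}
The two constructions differ only where $T(z)$ lies in the top cone, which implies $\sum_j\zeta(z_j)\le1$.
The latter set splits into disjoint closed sets $U_\gamma$, $\gamma\in[m]^{4k}$, on which each $x$-coordinate is within $1/8$ of the corresponding entry of $\gamma$.
Choose a state $s_\gamma\in\{0,1\}$ for each $\gamma$.
Let $f$ equal $f_{s_\gamma}$ on $U_\gamma$, and $f_0=f_1$ elsewhere.
At a point of $U_\gamma$ where all $\zeta(z_j)$ vanish, $f$ takes the value $(-1)^{s_\gamma}$.

Only the pieces $P\subseteq P^+$ that belong to $K_j\subseteq K_j^+$ depend on the state.
We have $P^+\setminus P=P^+\cap\{\lambda\circ T<0\}$, where $\lambda$ defines the facet $\cone(a_{j-1},a_j)$ of $K_j$.
By concavity, this is a union of intersections of $P^+$ with open half-spaces, and each of these lies in one $U_\gamma$.
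Remove from $P^+$ those with $s_\gamma\not\equiv j\pmod2$.
The result is a convex polyhedron on which $f$ is affine.

Near every point, the new pieces coincide with those of one of the two complexes.
Hence, for a face $F$ of one piece and any other piece $P'$, the part of the relative interior of $F$ that lies in $P'$ is relatively open and closed.
So the intersection of two pieces is a union of faces of either.
Being convex, it is a common face.
\end{proof}

\section{Size of Neural Network Representations}
The following counting argument turns interpolation into a bound on the size of networks.

\begin{lemma}\label{lem:count}
For any $N\ge2$ points in $\RR^d$, there is a labelling by $0$ and $1$ such that every network matching all labels with error below $1/2$ satisfies $WL\ge N/(C\log(N+d))$.
\end{lemma}

\begin{proof}
Consider the networks with $WL\le K$, where $1\le K\le N$.
After deleting neurons without a non-zero incoming weight or bias, at most $K$ neurons remain.
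So there are at most $(K+d)^{CK}$ architectures, where an architecture specifies the positions of the non-zero parameters.
By \citet{Bartlett}, thresholding the networks of one architecture with $W$ parameters and depth $L$ gives a class of VC-dimension $O(WL\log W)$.
This is at most $V:=CK\log(N+d)$.
If $V\le N$, the Sauer--Shelah lemma bounds the total number of labellings obtained by $2^{CV}(eN/V)^V$.
This is less than $2^N$ if $V/N$ is below a small absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0\ge1$ be the constant $C$ of Theorem~\ref{thm:shatter}.
For $d<2D$, the claim is trivial if $C$ is large.
Otherwise put $n:=\lfloor d/D\rfloor$ and ignore the surplus coordinates.
For large $p$, take the largest $m$ with $C_0^nm^{n+C_0}\le p$.
Since $n+C_0\ge d/D$,
\[
N:=m^{2n}=\Omega\bigl(p^{2n/(n+C_0)}\bigr)=\Omega\bigl(p^{2-2C_0D/d}\bigr).
\]
Extend the labelling of $\Xi$ given by Lemma~\ref{lem:count} using Theorem~\ref{thm:shatter}.
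Any $C>2C_0D$ absorbs the logarithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Apply Lemma~\ref{lem:complex} with $m=\Theta(p^{1/(3k+1)})$, rescale the values $\pm1$ to $0$ and $1$, and use Lemma~\ref{lem:count}.
\end{proof}

The constants in Theorem~\ref{thm:shatter} are absolute, so the dimension may also grow with $p$.

\begin{corollary}
In dimension $O(\sqrt{\log p})$, there are CPA functions with $p$ convex pieces that require $WL\ge p^2e^{-O(\sqrt{\log p})}$.
\end{corollary}

\begin{proof}
Take $n:=\lceil\sqrt{\log p}\,\rceil$ in the proof of Theorem~\ref{thm:main}.
Then $\log m\ge\log p/(n+C_0)-O(1)$, so $\log N\ge2\log p-O(\sqrt{\log p})$.
\end{proof}

The matching upper bound has the same order as that of \citet{Chen}.
For the reason given in Section~\ref{sec:chen}, a direct proof by a standard penalty argument is included.

\begin{lemma}\label{lem:upper}
Every CPA function on $\RR^d$ with $p\ge2$ convex pieces is represented by a network with $O(dp^2)$ non-zero parameters and depth $O(\log p)$.
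\end{lemma}

\begin{proof}
For pieces $P\ne P'$, choose a non-constant affine function $h_{PP'}$ that is non-positive on $P$ and non-negative on $P'$.
As the pieces cover $\RR^d$, we have $P=\bigcap_{P'}\{h_{PP'}\le0\}$.
By the error bound of \citet{Hoffman}, $\dist(x,P)$ is at most a constant multiple of $\sum_{P'}\relu(h_{PP'}(x))$.
The function $f_P-f$ is Lipschitz and vanishes on $P$.
So, for large $M$,
\begin{equation}\label{eq:penalty}
f=\max_P\Bigl(f_P-M\sum_{P'\ne P}\relu(h_{PP'})\Bigr).
\end{equation}
Compute the $p$ terms with one hidden layer, and their maximum with a binary tree.
\end{proof}

\section{Discussion}

\subsection{Comparison to Max--Min Representations}\label{sec:chen}
For functions with $k$ affine components, \citet{Chen} also state a bound of $O(kp)$ neurons.
Their network evaluates the formula
\[
\max_P\ \min\{f_j: f_j\ge f\text{ on }P\},
\]
and has $O(kp)$ parameters and logarithmic depth.
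The functions $f_E$ take their components from a fixed set of size $k\le nm^C=p^{O(1/d)}$, so such a network would contradict Theorem~\ref{thm:main}.

The explanation is that the formula does not hold for every convex partition.
For $f(x,y)=\min(0,\max(x,y))$, the half-plane $\{x+y\ge0\}$ can be one of the pieces.
Its term is the constant $0$, whereas $f(-1,-1)=-1$.
A more economical choice of pieces repairs this example, but not the general case.
Indeed, there are at most $2^{kp}$ maxima of $p$ minima of the given components, while there are $2^{m^{2n}}$ functions $f_E$.
This rules out the construction.
It does not by itself refute the stated number of neurons, since a dense network can have quadratically many parameters.

\subsection{The Role of Depth}
For the functions of Section~\ref{sec:interpolation}, the tradeoff between $W$ and $L$ given by Lemma~\ref{lem:count} is sharp up to a logarithmic factor.

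\begin{proposition}
Let $n$ be a sufficiently large constant, and let $\log m\le L\le m^n$.
Every $f_E$ is represented by a network of depth $O(L)$ with $O(m^{2n}/L)$ non-zero parameters.
\end{proposition}

\begin{proof}
The penalty formula \eqref{eq:penalty}, with the defining inequalities of $P$ in place of the $h_{PP'}$, extends any continuous function on a finite union of polytopes that is affine on each of them.
To find $M$, subdivide the polytopes until all penalties are affine, and check the vertices.
Apply this to the functions $\hat\sigma_\kappa$, and to a function that numbers the projected hubs by $0,\dots,m^2-1$.
This gives networks with $O(m^C)$ parameters and depth $O(\log m)$ for $f_0$, for $f_1$, and for a function $\iota$ that numbers the sets $U_\gamma$ by $0,\dots,m^{2n}-1$.

By \citet{Lu}, any table of $w^2L^2$ bits, indexed by consecutive integers, is interpolated by a network $\beta$ of width $O(w)$ and depth $O(L)$.
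Take $w=\lceil m^n/L\rceil$ and the table of $E$.
Then $f_E=\max(f_0,\min(f_1,\beta\circ\iota))$, which uses $O(w^2L+m^C)=O(m^{2n}/L)$ parameters.
\end{proof}

Thus the hard functions do have networks with $O(p)$ parameters, but only at a depth of at least $p^{1-O(1/d)}$.

\subsection{Open Cases}
The constant in Theorem~\ref{thm:main} is very large and has not been optimised.
Theorem~\ref{thm:complex} excludes linear size at polylogarithmic depth for $d\ge12$, and the present constructions do not cover $3\le d\le11$.
They also do not show whether the exponent is strictly below $2$ in each fixed dimension.
For polyhedral complexes, the notion of pieces used for example by \citet{Brandenburg}, the limiting exponent lies between $4/3$ and $2$.
Finally, both constructions split non-convex linear regions into several convex pieces.
They give no bound for functions whose maximal linear regions are themselves convex.

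\end{document}
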